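# The Price of a Global Clock in Deterministic Event-Triggered Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Event-triggered gradient tracking lets agents skip broadcasts, but it runs on a global clock. This paper studies how the achievable saving depends on that clock. We consider $N\ge8$ agents on a connected graph that minimize an average of smooth strongly convex functions, in unbounded dimension, by a deterministic first-order protocol. Let $\kappa\ge100$ be the ratio of the mean smoothness constant to the strong convexity constant, let $\varepsilon\le1/(N\kappa)$ be the relative accuracy, and let $\Lambda=\ln(1/\varepsilon)$. Without a clock, every protocol that converges exactly under arbitrary agent speeds needs $\Omega(N\sqrt\kappa\Lambda)$ broadcasts in the worst case, even with instantaneous messages of unlimited size. Periodic communication already attains this order. If free global barriers divide the execution into $T$ phases, where $\Lambda\le T\le\Lambda\sqrt{\nu\kappa/N}/180$ and $\nu$ is the independence number of the graph, then the optimal worst-case number of broadcasts is $\min\{N\sqrt\kappa\Lambda,\ \nu\kappa\Lambda^2/T\}$ up to a factor $O(\ln^2(2\nu))$.**

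***Index Terms*—Distributed optimization, event-triggered communication, asynchrony, lower bounds, independence number.**

## I. Introduction

In distributed estimation, control and learning, agents minimize a sum of private objectives, and communication is often the dominant cost. Gradient tracking methods such as DIGing [2] reach the exact minimizer at a linear rate, and the optimal number of gossip rounds is known [3], [4]. In these methods every agent speaks in every round.

Event-triggered methods let an agent speak only when a local error is large. Gao, Deng, Li and Li [1] introduced such a version of DIGing with two purposes: to avoid continual communication and to avoid coordinated computation. They note that their iteration still relies on a global clock. Other triggered schemes share a time axis as well. The agents in [5] integrate their dynamics in common time, and lazily aggregated gradients [6] use synchronous rounds. Conversely, the totally asynchronous methods of [7], [8] need no clock, but their guarantees concern convergence rather than a reduction in broadcasts.

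Existing lower bounds do not decide whether the two purposes are compatible. They count rounds [3], [10], bits [11] or time [12]. The closest result is due to Woodworth and Srebro [9], who show that deterministic methods need $\tilde\Omega(N\sqrt\kappa)$ evaluations of the local objectives. An event-triggered agent, however, evaluates its objective for free and only then decides whether to speak, so that bound does not apply to broadcasts. It is classical in distributed computing that synchrony makes silence informative [13]–[15], and tradeoffs between synchronization and communication are known in parallel linear algebra [16]. We know of no earlier result of this kind for the broadcasts of an optimization algorithm.

The aim of this paper is to measure how much global coordination a given saving requires. For deterministic first-order protocols with dimension-free guarantees, the contribution is twofold.

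1. Without a clock, no exactly convergent protocol improves on periodic communication by more than a constant factor in the worst case, on any graph (Theorem 1). No restriction is placed on the trigger, the memory, the messages or the span of the iterates.
2. With a budget of global barriers, we give upper and lower bounds that agree up to $O(\ln^2(2\nu))$ in the range stated in the abstract (Theorem 2). The graph enters only through its size and its independence number $\nu$. Here the worst case includes unequal local smoothness constants.

The lower bounds build on the quadratic chains of [17], [10] and on the idea in [9] of giving each new link to agents that have not yet been consulted. The new step is to test the protocol with a faint link. If agents speak, that link is turned retroactively into a dead end. If they stay silent, the protocol must spend a barrier. The upper bound combines incremental lower models and inexact accelerated proximal steps [18], [19] with hierarchical counting in the spirit of [20]. An amortized analysis shows that one barrier per proximal step suffices.

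Section II gives the background, and Section III presents the model and the algorithm. Section IV proves the main results, Section V gives examples, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

The decision variable lies in a separable infinite-dimensional real Hilbert space $\mathcal H$, as in the lower bounds of [3]. The upper bounds hold unchanged in every $\mathbb R^p$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

### B. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N$ agents. Its independence number $\nu$ is the largest size of a set of pairwise nonadjacent agents.

A *backbone* is a connected set that contains or is adjacent to every agent. There is one with at most $2\nu-1$ agents [21]. To obtain it, start from any agent, and repeatedly add an agent at distance two from the current set together with a connecting agent. The initial agent and the distance-two agents are pairwise nonadjacent.

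### C. Gradient Tracking and the Periodic Benchmark

The problem is
$$\min_{x\in\mathcal H}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where $f_i$ is available only to agent $i$ and is $\mu$-strongly convex and $\ell_i$-smooth. Let $x^*$ be the minimizer, and put
$$f^*=f(x^*),\qquad\bar\ell=\frac1N\sum_i\ell_i,\qquad\kappa=\bar\ell/\mu,\qquad\Lambda=\ln(1/\varepsilon).$$
An estimate $x$ is *accurate* if $\|x-x^*\|\le\varepsilon\|x^*\|$.

In the algorithm of [1], each agent updates a solution estimate and an estimate of the mean gradient at every clock tick. It broadcasts them when either has drifted by a fixed fraction of the local disagreement.

Our benchmark is Nesterov's method [17] run over a spanning tree [3]. In each iteration the iterate travels down the tree and the gradients are summed upward. Every agent waits for its children, so no clock is needed. For $\varepsilon\le1/\kappa$, this *periodic protocol* is accurate after $CN\sqrt\kappa\Lambda$ broadcasts.

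## III. Problem Statement and Algorithm Design

### A. Broadcasts and Barriers

All agents know their labels, $\mathcal G$, $\mu$, $\ell_1,\dots,\ell_N$, $\varepsilon$ and an integer $T\ge1$. Each agent is *active* or *passive*. Initially all are active and have estimate $0$.

A scheduler repeatedly selects an active agent, which performs one atomic *step*. In a step, agent $i$ evaluates $f_i$ and $\nabla f_i$ at finitely many adaptively chosen points and updates its estimate. It may also broadcast one message of arbitrary content, and it may turn passive. A broadcast reaches all neighbors immediately and makes them active.

Each step is a deterministic function of the agent's own history of steps, oracle answers, messages and barriers. The scheduler's only obligation is to select every active agent eventually.

When all agents are passive and fewer than $T-1$ barriers have occurred, a *barrier* occurs: every agent is notified, at no cost, and becomes active. When all are passive and the budget is exhausted, the execution ends. A barrier is thus a free instance of termination detection [22], and there are at most $T$ *phases*. Agents may also stay active and iterate forever.

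The case $T=1$ is total asynchrony with no message delay. At the other extreme, a clocked algorithm such as that of [1] is reproduced with one barrier per iteration.

An instance of (1) is *admissible* if it has the given constants and $x^*\ne0$. A protocol has *cost* at most $M$ if every execution on every admissible instance has a moment, preceded by at most $M$ broadcasts, from which on all estimates are accurate. It is *exact* if all estimates converge to $x^*$ in every such execution. Let $M(T)$ be the least achievable cost, maximized over the constants $(\mu,\ell_1,\dots,\ell_N)$ with $\bar\ell/\mu=\kappa$.

### B. Gradient Tracking with Few Barriers

Let $h_i=f_i-\frac\mu2\|\cdot\|^2$, which is convex and $\ell_i$-smooth. Agent $i$ stores an affine function $\psi_i\le h_i$, and its measurement error is $e_i=h_i-\psi_i\ge0$. The stored functions define the model
$$\phi(x)=\frac\mu2\|x\|^2+\frac1N\sum_i\psi_i(x)\le f(x).$$
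One backbone agent, the *leader*, tracks the mean stored gradient $y=\frac1N\sum_i\nabla\psi_i$. The parameters are
$$\rho=e^{4\Lambda/T},\qquad\tau=\rho^2-1,\qquad\beta=\frac1{1+2\tau},\qquad\lambda=\frac{\mu}{\beta\tau^2},$$
$$K=\frac{\bar\ell}{\lambda+\mu}=\kappa(1-\rho^{-2})^2,\qquad\bar V=\frac{\|\nabla f(0)\|^2}{\mu},\qquad\theta_t=\frac{(\rho-1)\bar V}{3\rho^{t+1}}.$$
Let $q=2^J$, where $J\ge0$ is the least integer with $2^J\ge N/K$.

**Algorithm 1. Event-triggered tracking in $T$ phases**

*Initialization.* Each $\psi_i$ is the tangent of $h_i$ at $0$. The leader collects $y=\nabla f(0)$ over a spanning tree and sets $x_0=x_{-1}=0$.

*Phase $t=1,\dots,T$.* The leader sets $\tilde x_t=x_{t-1}+\beta(x_{t-1}-x_{t-2})$. The following *round* is then repeated.

1. The leader announces $\theta_t$ and $x=(\lambda\tilde x_t-y)/(\lambda+\mu)$. Every agent adopts $x$ as its estimate.
2. Each agent satisfying (2) below offers $\lfloor e_i(x)/\theta_t\rfloor$ tokens.
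3. If $q$ tokens reach the leader, the round is *completed*. Let $I$ be the set of agents with an accepted token, and let $E=\sum_{i\in I}e_i(x)$ and $\eta=N\theta_t/(2KE)$. Update
$$y\leftarrow y+\frac\eta N\sum_{i\in I}\nabla e_i(x),\qquad\psi_i\leftarrow\psi_i+\eta\big[e_i(x)+\langle\nabla e_i(x),\cdot-x\rangle\big]\quad(i\in I).$$

An agent turns passive whenever it has nothing to send. The phase ends when all agents are passive, and $x_t$ denotes the last announced $x$.

### C. The Event-Triggering Condition and Token Collection

Agent $i$ is triggered when
$$e_i(x)\ge p_i\theta_t,\qquad p_i=\max\{1,\ell_i/\bar\ell\}.\tag{2}$$
Note that $\sum_ip_i\le2N$. Many agents may satisfy (2) at once, and the following rules limit how many of them speak.

Take a closed depth-first walk on a spanning tree of the backbone, starting at the leader. Pad it with copies of the leader so that it has $L=q\lceil4\nu/q\rceil$ *positions*. Attach every agent to a position occupied by itself or by a neighbor.

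For $j=0,\dots,J$, divide the walk into consecutive blocks of $2^jL/q$ positions, and place a *level-$j$ counter* at the first position of each block. The counters form a binary tree whose top is at the leader. They start each round empty. Messages carry round numbers and are relayed in order of arrival.

- An agent offers its tokens one at a time. It *opens* an offer by a broadcast and *closes* it by another broadcast once it is acknowledged. It opens an offer only when no neighbor has an open offer for this round. Its first offer carries $e_i(x)$ and $\nabla e_i(x)$.
- An offer travels from the agent's position to the level-0 counter of that block. Each position relays one such offer at a time, and holds the others until the acknowledgment has passed back through it.
- A level-0 counter has room for one token. A higher counter has room for two packets from its children. A counter accepts and acknowledges waiting offers whenever it has room.
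- A full counter below the top offers its contents to its parent as one packet. It is emptied when that offer is acknowledged.
- When the top counter is full, the leader sends a stop message along the walk. This message shuts each position for the round and collects the sums needed in step 3.

Announcements also travel along the walk, and each agent reads them from its own position. An announcement that follows a completed round carries that round's $\eta$. Acknowledgments stay ahead of the stop message, so each agent then knows whether it belongs to $I$. Every message contains $O(1)$ vectors, scalars and labels.

## IV. Main Results

The following assumptions are in force throughout.

*Assumption 1 (Connectivity):* The graph $\mathcal G$ is connected and $N\ge8$.

*Assumption 2 (Objectives):* Each $f_i$ is $\mu$-strongly convex with $\ell_i$-Lipschitz gradient, and $\kappa\ge100$.

*Assumption 3 (Accuracy):* $0<\varepsilon\le1/(N\kappa)$.

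Lemmas 1–3 analyze Algorithm 1, and Lemmas 4 and 5 provide the lower bounds.

**Lemma 1 (One Round):** A round uses at most $C(1+J)^2(\nu+q)$ broadcasts. If it is completed, then $E\ge q\theta_t$. If instead all agents become passive, then
$$f(x)-\phi(x)\le\Big(2+\frac{Jq}{2N}\Big)\theta_t.$$

*Proof:* Assign each accepted token to the highest counter that has accepted it. There are $q/2^j$ counters of level $j$, and each holds at most $2^j$ tokens. Hence at most $(J+1)q$ tokens are accepted, at a cost of $O(L/q)$ broadcasts each.

The packets offered by level-$j$ counters are disjoint sets of $2^j$ tokens. There are therefore at most $(J+1)q/2^j$ of them, and each costs $O(2^jL/q)$ broadcasts.

An agent's offer that is never accepted stays open. The senders of such offers are pairwise nonadjacent, since the later of two neighbors would have heard the earlier one. So there are at most $\nu$ of them, and each position relays at most one. The announcement and the stop message cost $O(L)$. Summing over the levels and using $L\le4\nu+q$ gives the first claim.

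A full top counter holds $q$ tokens, which gives the second claim.

Suppose that all agents are passive. Then the top counter has room. A counter with room has no waiting offer, so its children are not full. By downward induction no counter is full, and thus no agent has an open offer. All tokens have therefore been accepted.

The level-0 counters are now empty, and a level-$j$ counter with $j\ge1$ holds at most $2^{j-1}$ tokens. So there are at most $Jq/2$ tokens in total. An agent with $b_i\ge0$ tokens has $e_i(x)\le(p_i+b_i)\theta_t$. Averaging over $i$ gives the last claim. □

**Lemma 2 (Progress):** The updates preserve $\psi_i\le h_i$. Each completed round of phase $t$ increases
$$D=\min_z\Big\{\phi(z)+\frac\lambda2\|z-\tilde x_t\|^2\Big\}$$
by at least $\theta_t/(4K)$. In particular, every phase ends.

*Proof:* By Lemma 1, $\eta\le N/(2Kq)\le1/2$. The new $\psi_i$ is thus a convex combination of the old one and a tangent of $h_i$.

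Since $e_i$ is nonnegative and $\ell_i$-smooth, $\|\nabla e_i(x)\|^2\le2\ell_ie_i(x)$. Condition (2) gives $\sum_{i\in I}\ell_i\le\bar\ell E/\theta_t$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i\in I}\nabla e_i(x)\Big\|^2\le2E\sum_{i\in I}\ell_i\le\frac{2\bar\ell E^2}{\theta_t}.$$
Before the update, the function being minimized equals $D+\frac{\lambda+\mu}2\|z-x\|^2$. Its minimum therefore increases by
$$\frac{\eta E}N-\frac{\eta^2\|\sum_{i\in I}\nabla e_i(x)\|^2}{2(\lambda+\mu)N^2}\ge\frac{\eta E}N-\frac K{\theta_t}\Big(\frac{\eta E}N\Big)^2=\frac{\theta_t}{4K}.$$
Finally, $D\le f(\tilde x_t)$ throughout the phase, so the phase has finitely many rounds. □

**Lemma 3 (Amortization):** Suppose that $Jq\le2N$. Then $x_T$ is accurate, and at most $288\rho^4KT$ rounds are completed.

*Proof:* Let $\phi_t$ be the model at the end of phase $t$. By Lemma 1, $\delta_t=f(x_t)-\phi_t(x_t)$ lies in $[0,3\theta_t]$. Define
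$$d_t=x_t-x_{t-1},\qquad z_t=x_t+d_t/\tau,\qquad g_t=\nabla\phi_t(x_t).$$
For $t\ge1$, the optimality of $x_t$ gives
$$g_t=\lambda(\beta d_{t-1}-d_t),\quad\text{equivalently}\quad\tau g_t=-\mu(z_t-z_{t-1})-\mu\tau(z_t-x_t).\tag{3}$$
Put
$$V_t=f(x_t)-f^*+\tfrac\mu2\|z_t-x^*\|^2,\qquad A_t=\tfrac\mu2\|z_t-x_t\|^2,\qquad\Delta_t=\tfrac\mu2\|z_t-z_{t-1}\|^2+\tau A_t,$$
with $A_0=\Delta_0=0$. Strong convexity gives $V_0\le\bar V$ and $A_t\le2V_t$.

*Accuracy.* For all $z$,
$$f(z)\ge\phi_t(z)=f(x_t)-\delta_t+\langle g_t,z-x_t\rangle+\tfrac\mu2\|z-x_t\|^2.$$
Add this inequality at $z=x_{t-1}$ to $\tau$ times the inequality at $z=x^*$. This yields
$$\rho^2(f(x_t)-f^*)\le f(x_{t-1})-f^*+\rho^2\delta_t+\tau\langle g_t,z_t-x^*\rangle-\tfrac{\tau\mu}2\|x_t-x^*\|^2.$$
Substituting (3) and expanding both inner products into squares gives
$$\rho^2V_t+\Delta_t\le V_{t-1}+\rho^2\delta_t.\tag{4}$$
Since $\delta_t\le(1-\rho^{-1})\rho^{-t}\bar V$, induction gives $V_t\le\rho^{-t}\bar V$. Moreover $\bar V\le\kappa^2\mu\|x^*\|^2$ and $\rho^{-T}=\varepsilon^4$. Hence
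$$\|x_T-x^*\|^2\le2\kappa^2\varepsilon^4\|x^*\|^2\le\varepsilon^2\|x^*\|^2.$$

*Number of rounds.* Let $\Gamma=T(\rho-1)\bar V$, so that $\Gamma\ge\bar V$. Multiplying (4) by $\rho^{t-1}$ and summing gives
$$\sum_{t=1}^T\rho^{t-1}\Delta_t\le2\Gamma.\tag{5}$$
Let $Q_t=\|g_t\|^2/(2\lambda)$. By (3) and the Cauchy–Schwarz inequality, $Q_t\le\beta(1+\tau)\Delta_t\le\Delta_t$. The first identity in (3) also gives
$$-\beta\langle g_t,d_t\rangle=A_t-\beta^2A_{t-1}+\beta Q_t.\tag{6}$$

Let $G_t$ be the total increase of $D$ during phase $t$. In the first phase $D$ stays in $[f(0)-\bar V/2,\ f(0)]$, so $G_1\le\bar V$.

For $t\ge2$, the final value of $D$ is $\phi_t(x_t)+Q_t$. Linearizing $\phi_{t-1}$ at $x_{t-1}$ shows that its initial value is at least
$$\phi_{t-1}(x_{t-1})+\beta\langle g_{t-1},d_{t-1}\rangle-Q_{t-1}.$$
Set $U_t=\phi_t(x_t)-f^*+A_{t-1}$. Using (6) and $1-\beta^2\le4\tau$, we obtain
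$$G_t\le U_t-U_{t-1}+\Delta_t+2\Delta_{t-1}+4\Delta_{t-2}.$$
The bounds above give $|\rho^tU_t|\le3\rho\bar V$. Summation by parts then yields
$$\sum_{t=2}^T\rho^t(U_t-U_{t-1})\le3\rho\bar V\big(1+\rho+T(\rho-1)\big)\le9\rho^2\Gamma.$$
Together with (5), this gives $\sum_t\rho^tG_t\le24\rho^3\Gamma$. By Lemma 2, the number of completed rounds is at most $\sum_t4KG_t/\theta_t\le288\rho^4KT$. □

*Remark 1.* The leader learns from a barrier that few triggers remain, and only then applies momentum and lowers the threshold. Without the barrier it could not distinguish a satisfied agent from a slow one. The next two lemmas turn this ambiguity into a bound for all protocols.

Consider a finite tree with root $0$. Its nodes $a$ carry orthonormal vectors $v_a$ and *masses* $\gamma_a>0$. The edge $(a,b)$ from a parent $a$ to a child $b$ has a *resistance* $r_b\in(0,\infty]$. Let $\xi_a(x)=\langle v_a,x\rangle/\sqrt{\gamma_a}$ and
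$$f(x)=\frac\mu2\|x\|^2-\xi_0(x)+\sum_{(a,b)}\frac{(\xi_a(x)-\xi_b(x))^2}{2r_b}.\tag{7}$$

**Lemma 4 (Decay Along a Path):** Let $\mu\le1/16$, and call the path from the root to a node $w$ the *spine*. Suppose that its resistances lie in $[1,\infty)$. Suppose also that each spine node, together with the off-spine subtrees attached to it, has total mass at most $3$. Then the minimizer of (7) satisfies
$$\frac{\langle x^*,v_w\rangle}{\|x^*\|}\ge\Big(\frac{\gamma_w\sqrt\mu}3\Big)^{1/2}\prod_{(a,b)\text{ on the spine}}\frac1{1+3r_b\sqrt\mu}.$$

*Proof:* The minimizer lies in the span of the $v_a$. Write $\xi_a=\xi_a(x^*)$, and define from the leaves upward
$$Y_a=\mu\gamma_a+\sum_{b\text{ child of }a}\frac{Y_b}{1+r_bY_b}.$$
Substitution shows that the optimality conditions are solved by $\xi_0=1/Y_0$ and $\xi_b=\xi_a/(1+r_bY_b)$. In particular, $0\le\xi_a\le\xi_0$.

An off-spine subtree contributes at most $\mu$ times its mass to $Y_a$. Hence $Y_w\le3\mu$, and $Y_a\le3\mu+Y_b/(1+Y_b)$ for each spine edge $(a,b)$. Since $1+3\sqrt\mu\le3$, induction gives $Y_a\le3\sqrt\mu$ along the spine.

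Summing the optimality conditions gives $\mu\sum_a\gamma_a\xi_a=1$. Therefore
$$\|x^*\|^2=\sum_a\gamma_a\xi_a^2\le\frac{\xi_0}\mu=\frac{\xi_0^2Y_0}\mu\le\frac{3\xi_0^2}{\sqrt\mu}.$$
The claim follows from $\langle x^*,v_w\rangle=\sqrt{\gamma_w}\,\xi_w$. □

For the lower bounds, scale the objectives so that $\mu=6/(\kappa-1)$. Then $\mu\le1/16$ and $6\sqrt\mu\le15/\sqrt\kappa$. Fix an independent set $S$ of size $s$ and a weight $\omega$ in one of two ways.

- **Setting I:** $s=\min\{\nu,\lfloor N/8\rfloor\}$ and $\omega=N/s$. Let $\ell_i=\mu+4+2\omega$ on $S$ and $\ell_i=\mu+4$ elsewhere.
- **Setting II:** $s=\omega=1$, and $\ell_i=\mu+6$ for all $i$.

In both settings $\bar\ell=\kappa\mu$. Put
$$\sigma=\frac N{\omega s},\qquad k=\lceil s/4\rceil,\qquad n=\Big\lfloor\frac\Lambda{24\sqrt\mu}\Big\rfloor.$$
Since $\Lambda>6$, we have $n\ge1$, and hence $n\ge c\sqrt\kappa\Lambda$.

**Lemma 5 (Adversary):** Let $m$ be an integer with $1\le m\le N/(8k)$. Consider a protocol for which one of the following holds:

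(a) $T=1$ and the protocol is exact;

(b) the protocol has finite cost and $1+6\sigma m\sqrt\mu\le e^{\Lambda/(12T)}$.

Then some execution on an admissible quadratic instance has a moment, preceded by at least $nmk$ broadcasts, at which no estimate is accurate.

*Proof:* We build a tree, an instance and a finite execution history together.

*Step 1: Conventions.* Start with an empty history, a root of mass $1$, and $f_i=\frac\mu2\|\cdot\|^2-\xi_0$ for all $i$. To give agent $i$ the *link* $(a,b)$ of strength $\chi$ means to add $\frac\chi2(\xi_a-\xi_b)^2$ to $f_i$. The average $f$ then has the form (7), and a link with $H$ holders has resistance $N/(\chi H)$.

A *new* node receives a unit vector orthogonal to all earlier node vectors, all points queried in the history, and all current estimates. We use two facts repeatedly.

- Giving a link $(a,b)$ to an agent whose past queries are orthogonal to $v_a$ and $v_b$ changes none of its past oracle answers.
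- Suppose an agent makes no broadcast during a barrier-free stretch. Deleting its steps in that stretch changes no other agent's history.

One node $a$ of mass $1$ is the *frontier*, initially the root. Let $F$ be the set of agents outside $S$ that have taken no step in the history since $a$ was created. Their queries are orthogonal to $v_a$. Step 3 will show that $|F|\ge N/2$ at all times.

*Step 2: A trial.* Create a new node $u$ of mass $1/m$. Provisionally give every agent in $F$ the link $(a,u)$ of strength $1/m$. Continue the history by selecting active agents in round-robin order, without barriers, until none is active or forever. Call this run $R$.

**Case 1: $R$ contains at least $k$ broadcasts.** Cut $R$ after the $k$th broadcast and delete the steps of all agents that have not spoken in it. Withdraw the link $(a,u)$ from those agents. Append the remaining steps to the history, and call the trial *aborted*.

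Otherwise $R$ contains fewer than $k$ broadcasts. Let $R_0$ be its prefix through the last broadcast, which is empty if there is none. Let $S'$ consist of the members of $S$ that never speak in $R$.

Fix an agent $o\notin S$. Let $\bar x$ be a weak cluster point of its estimates in $R$, if one exists. If $o$ takes finitely many steps, $\bar x$ is its final estimate. Create a new node $w$ of mass $1/m$. Choose $v_w$ also orthogonal to $\bar x$ and to all points queried in $R$ by agents that take finitely many steps in $R$. These are finitely many constraints.

Now test each $i\in S'$ separately. Give it the link $(u,w)$ of strength $\omega/m$, delete its steps from $R_0$, and after $R_0$ let it alone take steps for as long as it is active. Let $W$ be the set of agents that eventually broadcast in this test.

**Case 2: $|W|\ge k$.** Append $R_0$ with the steps of its nonspeakers deleted, and withdraw $(a,u)$ from those nonspeakers. Give $(u,w)$ to $k$ members of $W$, and run each in turn until its first broadcast. Since $S$ is independent, none of them hears another, so each behaves exactly as in its test. This trial is also *aborted*.

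**Case 3: $|W|<k$.** Keep $(a,u)$ for all of $F$, and give $(u,w)$ to $S'\setminus W$. This set has at least $s-2(k-1)>s/2$ members. Delete their steps from $R_0$, and continue in round-robin order without barriers. Call the resulting run $R'$. The holders of $(u,w)$ never speak in $R'$, so every other agent behaves as in $R$.

If $R'$ is infinite or no barrier remains, call the trial *terminal* and stop. The history followed by $R'$ is then a complete execution.

Otherwise append $R'$ and a barrier. Create a new frontier $a'$ of mass $1$, and give the link $(w,a')$ of strength $1/m$ to all agents outside $S$. These agents took finitely many steps in $R$, so all their queries are orthogonal to $v_w$ and $v_{a'}$. The history thus remains valid.

*Step 3: Repetition.* Repeat the trials. After every $m$th aborted trial, create a new frontier $a'$ of mass $1$ and give the current set $F$ the link $(a,a')$ of strength $1$. Stop after $n$ such renewals.

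An aborted trial appends at least $k$ broadcasts and steps of fewer than $2k$ agents. It attaches mass at most $2/m$ to the frontier. Each frontier sees at most $m$ aborted trials. Consequently
$$|F|\ge N-s-2km\ge N/2,$$
and the mass condition of Lemma 4 holds.

*Step 4: Admissibility.* An agent that keeps a link from an aborted trial leaves $F$. So an agent outside $S$ holds at most two links at any node. Each of its link terms is at most $\langle v_a,x\rangle^2+\langle v_b,x\rangle^2$, so its Hessian has norm at most $\mu+4$.

A member of $S$ holds only disjoint links, each with Hessian norm $2\omega$. Finally, $\nabla f(0)=-v_0\neq0$. All the instances constructed are therefore admissible.

*Step 5: Conclusion.* Let $b$ be the current frontier, or the node $w$ of a terminal trial. Its spine has at most $n$ renewal edges, with resistances in $[1,2]$. It has at most $3T$ other edges, with resistances in $[1,2\sigma m]$. Also $\gamma_b\sqrt\mu/3\ge\sqrt\mu/(3m)>\varepsilon$. Lemma 4 gives
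$$\frac{\langle x^*,v_b\rangle}{\|x^*\|}>e^{-\Lambda/2}\,e^{-\Lambda/4}\,(1+6\sigma m\sqrt\mu)^{-3T}.\tag{8}$$
The last factor can be omitted when the spine has only renewal edges.

Suppose that a trial is terminal. In the resulting execution, agent $o$ has the same estimates as in $R$.

- Under (a), they converge to $x^*$. Then $\bar x=x^*$ and $\langle x^*,v_w\rangle=0$, contradicting (8).
- Under (b), they are eventually accurate. Then $\bar x$ exists and is accurate, because closed balls are weakly compact. Since $\bar x\perp v_w$, we get $\langle x^*,v_w\rangle\le\varepsilon\|x^*\|$. This contradicts (8), whose right side is at least $\varepsilon$.

So no trial is terminal. Case 3 occurs at most $T-1$ times, and the construction ends after $nm$ aborted trials. Under (a), Case 3 never occurs, so the spine has only renewal edges.

Under either hypothesis, the last frontier $b$ satisfies $\langle x^*,v_b\rangle>\varepsilon\|x^*\|$, while all current estimates are orthogonal to $v_b$. Extending the history to a complete execution finishes the proof. □

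We can now state the main results.

**Theorem 1 (No Saving Without a Clock).** Let Assumptions 1–3 hold with $\ell_1=\dots=\ell_N=\kappa\mu$. Consider a deterministic protocol that either

(a) is exact and uses no barrier, or

(b) has finite cost and $T\le\Lambda/(24\ln N)$.

Then, in some execution on some admissible quadratic instance, it makes at least $cN\sqrt\kappa\Lambda$ broadcasts before its estimates become and remain accurate. The periodic protocol attains this order without barriers.

*Proof:* Use Setting II, in which $k=1$ and $\sigma=N$, and take $m=\lfloor N/8\rfloor$. In case (b),
$$1+6\sigma m\sqrt\mu\le N^2\le e^{\Lambda/(12T)}.$$
Lemma 5 thus applies in both cases and gives $nm\ge cN\sqrt\kappa\Lambda$ broadcasts. □

**Theorem 2 (Barriers Versus Broadcasts).** Let Assumptions 1–3 hold, and define
$$\Psi(b)=\min\big\{N\sqrt\kappa\Lambda,\ \nu\kappa\Lambda(e^{\Lambda/b}-1)\big\}.$$

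(i) If $T\le\sqrt\kappa\Lambda/180$, then $M(T)\ge c\,\Psi(12T)$.

(ii) If $\nu\kappa\ge N$ and $T\le\Lambda\sqrt{\nu\kappa/N}$, then $M(T)\le C\ln^2(2\nu)\,\Psi(T/17)$. The factor $\ln^2(2\nu)$ can be omitted if $\kappa\ge N$ and $T\le\Lambda\sqrt{\kappa/N}$.

In particular, for $\Lambda\le T\le\Lambda\sqrt{\nu\kappa/N}/180$,
$$c\ \le\ \frac{M(T)}{\min\{N\sqrt\kappa\Lambda,\ \nu\kappa\Lambda^2/T\}}\ \le\ C\ln^2(2\nu).\tag{9}$$

*Proof:* (i) Use Setting I, in which $\sigma=1$ and $\nu/64\le k\le N/8$. Take
$$m=\Big\lfloor\min\Big\{\frac N{8k},\ \frac{\sqrt\kappa}{15}\big(e^{\Lambda/(12T)}-1\big)\Big\}\Big\rfloor.$$
The bound on $T$ ensures that $m\ge1$. Condition (b) of Lemma 5 holds for every protocol of finite cost. Hence $M(T)\ge nmk\ge c\,\Psi(12T)$.

(ii) We have $K=\kappa(1-e^{-8\Lambda/T})^2$. The hypotheses give
$$\frac14\le\frac N{4\nu}\le K\le\frac{64\kappa\Lambda^2}{T^2}.\tag{10}$$
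Thus $q\le8\nu$ and $1+J\le C\ln(2\nu)$.

Suppose first that $Jq\le2N$. Algorithm 1 uses at most $N$ broadcasts for initialization and has one uncompleted round per phase. By Lemmas 1 and 3 and by (10), its cost is at most
$$N+C(1+J)^2\nu\,(288\rho^4KT+T)\le C(1+J)^2\nu\kappa\Lambda\cdot\frac\Lambda Te^{16\Lambda/T}.\tag{11}$$

Suppose instead that $Jq>2N$. Then $J\ge1$, so $q<2N/K$ and hence $K<J$. By (10),
$$N\le4\nu K\le32\sqrt J\,\nu\sqrt\kappa\Lambda/T.$$
In this case the periodic protocol satisfies the bound on the right of (11).

Now use $ue^{16u}\le e^{17u}-1$ for $u\ge0$, and switch to the periodic protocol whenever its bound is smaller. If $\kappa\ge N$ and $T\le\Lambda\sqrt{\kappa/N}$, then $K\ge N/4$ and $J\le2$, which removes the logarithm.

Finally, for $T\ge\Lambda$ both $e^{\Lambda/(12T)}-1$ and $e^{17\Lambda/T}-1$ are of order $\Lambda/T$. This gives (9). □

*Remark 2.* The hard instances have identical local gradients at the origin, so the bounds do not come from initial disagreement. Every schedule used in Lemma 5 is round-robin after a finite prefix. What the adversary exploits is that the protocol has no bound on how long an agent may pause.

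*Remark 3.* Determinism is essential. On the complete graph, a leader can poll randomly chosen agents and wait for their replies. With equal $\ell_i$, accelerated variance reduction [23] then needs only $O((N+\sqrt{N\kappa})\Lambda)$ broadcasts for accuracy in expectation, and it needs no clock.

*Remark 4.* Algorithm 1 is designed to attain the bound. Unlike the trigger of [1], it uses a backbone computed from the known graph and a threshold set by a leader. The lower bounds grant these resources to every protocol.

## V. Examples

We illustrate the bounds on two graphs of diameter at most two. No numerical experiments are reported.

### A. Complete Graph

Here $\nu=1$. Let $\kappa\ge N$. By Theorem 1, an exact clock-free protocol needs order $N\sqrt\kappa\Lambda$ broadcasts, although every agent hears every message immediately.

With $T=\lfloor\Lambda\rfloor$ phases, Theorem 2 gives cost $O(\kappa\Lambda)$. With $T=\lfloor\Lambda\sqrt{\kappa/N}\rfloor$, it gives cost $O(\sqrt{N\kappa}\Lambda)$. Barriers therefore save a factor of order $\sqrt N$. Throughout the range of (9), the upper and lower bounds agree up to constants.

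### B. Star Graph

Here $\nu=N-1$. Theorem 2(i) gives $M(T)\ge cN\sqrt\kappa\Lambda$ for every $T\le\sqrt\kappa\Lambda/180$. So more than a constant-factor saving requires at least of the order of one barrier per iteration of the periodic protocol.

The center reaches everyone in a single broadcast, as on the complete graph. The difference is that the leaves cannot hear one another, so many of them may report the same news.

## VI. Conclusion

For deterministic first-order protocols with dimension-free guarantees, exact convergence without a clock costs as many broadcasts in the worst case as periodic communication, up to a constant. In the range of (9), once synchronization brings a saving, the product of broadcasts and phases is $\nu\kappa\ln^2(1/\varepsilon)$ up to a factor $O(\ln^2(2\nu))$. This paper does not determine whether that factor is necessary, the tradeoff for larger barrier budgets, or the exact graph dependence when all smoothness constants are equal.
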